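\documentclass[11pt]{article}
\usepackage[margin=0.85in]{geometry}
\usepackage{amsmath,amsthm,amssymb,hyperref}

\newcommand{\rr}{\mathbb{R}}
\newcommand{\ep}{\epsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathsf{d}}
\newcommand{\inner}[2]{\left\langle #1, #2\right\rangle}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\title{Convergence in Games via Convex Combination:\\ Connecting Gradient Descent, Passivity and Dry Friction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cheung and Piliouras showed that convex combinations of Follow-the-Regularized-Leader dynamics conserve energy, and therefore keep cycling in zero-sum games. We ask whether a convex combination can converge although each of its components cycles. It can, and the components can be copies of ordinary projected Gradient Descent that differ only in their learning rates. Every such mixture has constant regret. Among mixtures with a finite mean learning rate, those that converge in all monotone games are exactly those whose rates are unbounded. The mechanism is the dry friction of elastoplastic materials.

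We then determine the speed. One fixed mixture has equilibrium gap $O(m/t)$ at time $t$ in every $m$-agent monotone game, after any history of play, with an absolute constant. In discrete time, the same weights give plain Gradient Descent an $O(1/\sqrt t)$ last-iterate rate, and they accelerate its optimistic variant to $O(1/t)$. For graphical constant-sum games we express the convergence time through the weights, with a matching lower bound. The distance to equilibrium can decay like $\exp(-t^{\gamma})$ for every $\gamma<1/2$, but not for $\gamma=1/2$.
\end{abstract}

\begin{figure}[h]
\centering
\begin{tabular}{|c|c|c|}
\hline
& \textbf{Mixture of Gradient Dynamics} & \textbf{Elastoplastic Body}\\ \hline
\textbf{element} & one projected gradient learner & a spring in series with a slider\\ \hline
\textbf{input} & cumulative payoffs & strain\\ \hline
\textbf{output} & mixed strategy & stress\\ \hline
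\textbf{constraint} & boundary of the simplex & yield surface\\ \hline
\textbf{energy loss} & payoffs discarded by the projection & slipping\\ \hline
\textbf{composition} & convex combination & parallel connection\\ \hline
\end{tabular}
\caption{A dictionary between learning and plasticity. One element is lossless under small oscillations. A body that contains arbitrarily weak elements damps oscillations of every size.}\label{fig:dictionary}
\end{figure}

\section{Introduction}

A learning dynamic can have excellent regret and still fail to settle. In continuous time, the regret of Follow-the-Regularized-Leader (FTRL) is bounded by a constant. Yet in zero-sum games with a fully-mixed equilibrium, almost every trajectory keeps returning near its starting point~\cite{PS14,MPP18}. The standard remedies change the update rule. They add a prediction of the next payoff~\cite{Pop80,APS25}, discount old payoffs~\cite{GP21}, or pull the strategy toward an anchor~\cite{CZ23}. In smooth monotone games, the optimistic gradient method drives the equilibrium gap of the last iterate to zero at rate $1/\sqrt t$~\cite{COZ22}. This is tight~\cite{GPD20}, and adding an anchor improves it to $1/t$~\cite{CZ23}.

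Control theory describes cycling and convergence in terms of energy. Learners and games are operators in a feedback loop, and an operator is \emph{passive} if it cannot create energy~\cite{FS13}. Cheung and Piliouras~\cite{CP21} proved that FTRL dynamics are \emph{lossless}, i.e.~they do not dissipate energy either. They also proposed building new dynamics by \emph{convex combination}: feed the same payoffs to several learners, and play a fixed weighted average of their strategies. In their setting the combination inherits both the constant regret and the recurrence of its components. This suggests a first question:
\begin{quote}
\emph{Can a convex combination of learning dynamics converge when every one of its components cycles?}
\end{quote}

Lossless components will not do, since their combination is lossless. However, Gradient Descent comes in two versions. The one in~\cite{CP21} projects the cumulative payoff onto the simplex. The other, due to Zinkevich~\cite{Zin03}, projects after every step, and we call it GD. The two agree until the strategy reaches the boundary, so GD also cycles. But GD dissipates energy at the boundary, and a component with a large learning rate reaches the boundary even when the combination barely moves. This leads to a second question:
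\begin{quote}
\emph{How do the weights determine the speed of convergence, and can mixing compete with optimism and anchoring?}
\end{quote}

\paragraph{Our Contributions.}
We answer both questions for \emph{mixtures}, which are possibly infinite convex combinations of GD dynamics with a finite mean learning rate. Let $W(s)$ be the weight on learning rates of at least $1/s$.
\begin{itemize}
\item A mixture converges in all monotone games if and only if $W(s)>0$ for all $s>0$. In that case it also approaches the equilibrium set of every passive game (Theorem~\ref{thm:dichotomy}).
\item For $W(s)=s^2$, the gap is at most $Cm/t$ in every monotone game with $m$ agents (Theorem~\ref{thm:uniform}). The constant depends neither on the numbers of actions nor on the Lipschitz constant. The regret of each agent is at most one on every time interval, against any opponents.
\item In discrete time, the same mixture of plain GD with step sizes $h/\sqrt t$ has $O(\sqrt T)$ adversarial regret and last-iterate gap $O(1/\sqrt t)$, for every $h>0$. The same mixture of optimistic GD has gap $O(1/t)$ (Theorem~\ref{thm:discrete}). The anchored bound of~\cite{CZ23} counts time from the start of the anchoring schedule. Ours counts time from any round after which the game stays fixed, and the agents need not know that round.
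\item In graphical constant-sum games, the time to get within $\ep$ of the equilibrium set is at most $\int_\ep^1\mathsf{d}s/W(s)$ up to constants, provided that the slowest component has positive weight. In Matching Pennies it is at least this (Theorem~\ref{thm:law}). The equilibrium need not be unique or fully mixed. A finite combination of $O(\log\frac1\ep)$ components needs time $O(\log^2\frac1\ep)$ (Corollary~\ref{cor:rates}).
\end{itemize}

Abdelraouf, Piliouras and Shamma~\cite{APS25} showed that a single GD dynamic is passive, and they obtained convergence by adding higher-order terms. Ensembles of GD learners with different step sizes are common in online learning, where a meta-learner adapts the weights to reduce regret~\cite{ZLZ18}. Averaging has also been used to damp momentum methods in minimization~\cite{LSZG19}. We know of no earlier convergence result for a fixed average of GD learners in games.

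In mechanics, GD is the \emph{stop operator}, and a weighted sum of stops is a \emph{Prandtl--Ishlinskii operator} (Figure~\ref{fig:dictionary}). That such operators damp scalar oscillations is classical. Krej\v{c}\'{\i} proved a second-order energy inequality for them, which yields $1/t$ decay~\cite{Kre88,Kre96}; see~\cite{Kre91} for vector models. Our main tool, Lemma~\ref{lem:friction}, is a discrete counterpart of that inequality for simplices, with constants independent of the dimension. We also borrow the monotone-residual approach of~\cite{COZ22} in Section~\ref{sect:monotone}, and the use of polyhedral error bounds, as in~\cite{WLZL21}, in Section~\ref{sect:graphical}.

\paragraph{Roadmap.}
Section~\ref{sect:prelim} defines games and mixtures. Section~\ref{sect:passivity} characterizes the mixtures that converge. Sections~\ref{sect:monotone} and~\ref{sect:graphical} give the rates in monotone games and in graphical constant-sum games. The remaining proofs are in the appendix.

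\section{Preliminary}\label{sect:prelim}

We write $|\cdot|$ for the Euclidean norm and $\Delta^n$ for the probability simplex. Inequalities between vectors hold entrywise.

\paragraph{Games.}
There are $m$ agents, and $\Delta:=\Delta^{n_1}\times\cdots\times\Delta^{n_m}$. Its squared diameter is at most $2m$. A \emph{game} is a Lipschitz map $G$ that sends $x\in\Delta$ to the concatenation of the agents' payoff vectors. We denote its Lipschitz constant by $L$. The \emph{gap} is
\[
\Gap(x):=\max_{u\in\Delta}\inner{G(x)}{u-x},
\]
and its zeros form the set $X^*$ of Nash equilibria.

A game is \emph{passive} if some $x^*\in\Delta$ satisfies $\inner{G(x)}{x-x^*}\le0$ for all $x$. In the language of~\cite{CP21}, the game operator with shift $x^*$ is passive via the zero storage function. A game is \emph{monotone} if $\inner{G(x)-G(x')}{x-x'}\le0$ for all $x,x'$. A monotone game is passive with respect to each of its equilibria. In a \emph{graphical constant-sum game}, each pair of agents plays a constant-sum matrix game. Then $G$ is linear, $\inner{G(x)}{x}$ is constant on $\Delta$, and monotonicity holds with equality.

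\paragraph{GD Dynamic.}
Let $p(t)$ be the payoff input. The GD dynamic with learning rate $1/\theta$ is the absolutely continuous curve $x_\theta(t)\in\Delta$ such that, for almost every $t$,
\begin{equation}\label{eq:GD}
\inner{p-\theta\dot x_\theta}{x_\theta-u}\ge0\qquad\text{for all }u\in\Delta.
\end{equation}
This condition decouples across agents. We use the following standard facts~\cite{Bre73}. For each starting point and each locally square integrable input there is a unique solution. The vector $\theta\dot x_\theta$ is almost everywhere the projection of $p$ onto the tangent cone of $\Delta$ at $x_\theta$, so $\theta|\dot x_\theta|^2=\inner{p}{\dot x_\theta}$. Solutions with the same starting point and inputs $p,p'$ satisfy
\begin{equation}\label{eq:stability}
\theta\,|x_\theta(t)-x'_\theta(t)|\le\int_0^t|p-p'|\dd\tau.
\end{equation}

\paragraph{Mixtures.}
A \emph{mixture} is specified by a probability measure $w$ on $(0,1]$ with mean learning rate $\bar\eta:=\int\theta^{-1}\dd w<\infty$. All components start from the same strategy and receive the same payoffs, and the output is
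\[
x(t):=\int x_\theta(t)\dd w(\theta).
\]
When $w$ has finite support, this is the convex combination of~\cite{CP21} applied to GD. Put $W(s):=w((0,s])$, and note that $W(s)\le\bar\eta s$ and $\bar\eta\ge1$. We say the mixture has \emph{unbounded rates} if $W(s)>0$ for all $s>0$.

In a game, all agents use the weights $w$, and $p(t)=G(x(t))$. By~\eqref{eq:stability} and Picard iteration, this feedback system has a unique solution for all $t\ge0$. It satisfies $|\dot x|\le\bar\eta|p|$.

\paragraph{Profiles.}
A \emph{profile} is a measurable function $z$ on $(0,1]$ with $z(\theta)\in\theta\Delta$. We take the state of a mixture to be the profile $z(\theta)=\theta x_\theta$. With $\mathsf{d}\mu:=\theta^{-1}\mathsf{d}w$, the output is $\int z\dd\mu$. A profile is \emph{nested} if $z(\theta)\le z(\theta')$ whenever $\theta\le\theta'$. Each entry of a nested profile is $1$-Lipschitz in $\theta$, because the entries of each agent sum to $\theta$.

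For a vector $g$, let $\Pi(z+g)$ be the profile obtained by projecting $z(\theta)+g$ onto $\theta\Delta$ for each $\theta$. This performs one discrete GD step in every component. For a single agent, $z'=\Pi(z+g)$ has the form $z'(\theta)=(z(\theta)+g-\lambda(\theta)\one)_+$ with a scalar $\lambda(\theta)$. Equivalently, the displacement $v:=z'-z$ satisfies
\begin{equation}\label{eq:KKT}
v(\theta)=g-\lambda(\theta)\one+\ell(\theta),\qquad \ell(\theta)\ge0,\qquad\inner{\ell(\theta)}{z'(\theta)}=0.
\end{equation}

\begin{lemma}\label{lem:nested}
Let $z$ be a nested profile of one agent, and let $z',v,\lambda$ be as above.
\begin{enumerate}
\item[(a)] $z'$ is nested, $\lambda$ is non-increasing, and $0\le\max_jg_j-\lambda(\theta)\le|v(\theta)|$.
\item[(b)] $|v(\theta)|$ is non-decreasing in $\theta$.
\item[(c)] Under the constant input $g$, the dynamic~\eqref{eq:GD} carries $z$ to $\Pi(z+sg)$ in time $s$.
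\end{enumerate}
\end{lemma}

The initial profile $\theta\,x(0)$ is nested. By (a) and (c) it stays nested under piecewise constant inputs, and by~\eqref{eq:stability} it stays nested under all inputs.

\section{Passivity and Convergence of Mixtures}\label{sect:passivity}

For a time interval $J=[s,t]$ and $u\in\Delta$, define the \emph{dissipated energy}
\[
D_\theta(J,u):=\int_J\inner{p-\theta\dot x_\theta}{x_\theta-u}\dd\tau.
\]
It is non-negative by~\eqref{eq:GD}, it is additive in $J$, and
\begin{equation}\label{eq:energy-one}
\tfrac\theta2|x_\theta(t)-u|^2+D_\theta(J,u)=\tfrac\theta2|x_\theta(s)-u|^2+\int_J\inner{p}{x_\theta-u}\dd\tau.
\end{equation}
Let $\|\cdot\|_\mu$ be the norm of $L^2(\mu)$, and let $z_t$ be the state at time $t$. For any profile $y$, write $y_\theta:=y(\theta)/\theta$ and $\bar y:=\int y\dd\mu$. Integrating~\eqref{eq:energy-one} with $u=y_\theta$ against $w$ gives
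\begin{equation}\label{eq:energy}
\tfrac12\|z_t-y\|_\mu^2+\int D_\theta(J,y_\theta)\dd w=\tfrac12\|z_s-y\|_\mu^2+\int_J\inner{p}{x-\bar y}\dd\tau.
\end{equation}
Taking $y(\theta)=\theta u$ shows that the mixture with shift $u$ is passive, with a storage function that takes values in $[0,m]$. Applied to one agent, this bounds her regret by one on every time interval.

A fast component can store very little energy, so it must dissipate almost all that it receives. The next lemma makes this precise.

\begin{lemma}\label{lem:dissipate}
For every interval $J$ and all $u,u'\in\Delta$, we have $D_\theta(J,u')\ge\int_J\inner{p}{u-u'}\dd\tau-2m\theta$.
\end{lemma}

\begin{proof}
Subtract~\eqref{eq:energy-one} for $u$ from~\eqref{eq:energy-one} for $u'$. Each of the four quadratic terms lies in $[0,m\theta]$, and $D_\theta(J,u)\ge0$.
\end{proof}

\paragraph{Matching Pennies.}
In this game we describe the strategies of the two agents by $\alpha=x_{11}-x_{12}$ and $\beta=x_{21}-x_{22}$. Their payoff vectors are $\frac12(\beta,-\beta)$ and $\frac12(-\alpha,\alpha)$, and the unique equilibrium is $\alpha=\beta=0$. The components $\alpha_\theta,\beta_\theta\in[-1,1]$ obey
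\begin{equation}\label{eq:MP}
\theta\dot\alpha_\theta=\beta,\qquad\theta\dot\beta_\theta=-\alpha,
\end{equation}
except that a component rests while it is pushed against an endpoint.

\begin{theorem}\label{thm:dichotomy}
If a mixture has unbounded rates, then from every starting point
\begin{enumerate}
\item[(a)] $\Gap(x(t))\to0$ in every passive game, and
\item[(b)] $x(t)$ converges to a Nash equilibrium in every monotone game.
\end{enumerate}
Every other mixture, including each single GD dynamic, has non-constant periodic orbits in Matching Pennies.
\end{theorem}

\begin{proof}
(a) Taking $y(\theta)=\theta x^*$ in~\eqref{eq:energy} gives
\[
\int D_\theta([0,\infty),x^*)\dd w+\int_0^\infty\inner{p}{x^*-x}\dd\tau\le m,
\]
where both integrands are non-negative. Since the rates are unbounded, there are arbitrarily small $\theta$ with $D_\theta([0,\infty),x^*)<\infty$. For such a $\theta$, any bounded interval $J\subset[s,\infty)$ and any $u\in\Delta$, Lemma~\ref{lem:dissipate} gives
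\[
\int_J\inner{p}{u-x}\dd\tau\le2m\theta+D_\theta([s,\infty),x^*)+\int_s^\infty\inner{p}{x^*-x}\dd\tau.
\]
The last two terms vanish as $s\to\infty$. The integrand on the left is $K$-Lipschitz in time, for some $K>0$ independent of $u$. Choose $u$ to attain $\ep:=\Gap(x(s))$, and let $J=[s,s+\ep/K]$. The left side is then at least $\ep^2/(2K)$. Hence $\limsup_s\Gap(x(s))^2\le4Km\theta$, and $\theta$ can be taken arbitrarily small.

(b) Nested profiles are uniformly bounded and Lipschitz in $\theta$. So along some sequence of times tending to infinity, $z_t$ converges uniformly to a profile $y$. By (a), $\bar y\in X^*$. By~\eqref{eq:energy} and monotonicity, $\|z_t-y\|_\mu$ is non-increasing. It therefore tends to zero, and $x(t)\to\bar y$.

Finally, suppose $W(s)=0$ for some $s\in(0,1)$. While no component is at an endpoint, \eqref{eq:MP} gives $\dot\alpha=\bar\eta\beta$ and $\dot\beta=-\bar\eta\alpha$. Thus $(\alpha,\beta)$ moves on a circle of some radius $r$. Moreover,
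\[
\alpha_\theta(t)=\alpha(0)+\frac{\alpha(t)-\alpha(0)}{\theta\bar\eta},
\]
so $|\alpha_\theta|\le3r/s$ for $\theta>s$, and likewise for $\beta_\theta$. If $0<r<s/3$, none of these components reaches an endpoint, and the orbit is periodic.
\end{proof}

\noindent\textbf{Remark.}
Part (a) remains true if the agents put weight $1-\ep$ on Replicator Dynamic and only weight $\ep>0$ on the mixture. Replicator Dynamic has constant regret and bounded speed, so only the constants in the proof change.

\section{Convergence Rates in Monotone Games}\label{sect:monotone}

In this section we use the \emph{linear mixture} $\mathsf{d}w=2\theta\dd\theta$. It has $W(s)=s^2$ and $\bar\eta=2$, and its output is $2\int_0^1z\dd\theta$. The letter $C$ denotes absolute constants.

\subsection{Continuous and Discrete Time}

\begin{theorem}\label{thm:uniform}
Suppose the agents use the linear mixture in a monotone game, starting from any nested profile. Then $\Gap(x(t))\le Cm/t$ for all $t>0$.
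\end{theorem}

Every payoff history leaves a nested profile behind, so the theorem applies afresh after any change of the game. The order $m/t$ is optimal among dynamics with $|\dot x|\le2|p|$ for each agent. To see this, fix $t$, give each agent the constant payoff vector $(\frac1{8t},0)$, and start from uniform strategies. At time $t$ each agent still plays the second action with probability at least $\frac14$, so the gap is at least $m/(32t)$.

We derive Theorem~\ref{thm:uniform} from its discrete version. Let $p_t$ be the payoff observed after playing $x_t$. The \emph{plain} algorithm, with non-increasing step sizes $h_t>0$, is
\begin{equation}\label{eq:plain}
x_t=2\int_0^1z_t\dd\theta,\qquad z_{t+1}=\Pi(z_t+h_tp_t).
\end{equation}
For one agent, component $\theta$ has regret at most $\theta/h_T+\frac1{2\theta}\sum_{t\le T}h_t|p_t|^2$ after $T$ rounds~\cite{Zin03}. Hence the mixture has regret at most $\frac2{3h_T}+\sum_{t\le T}h_t|p_t|^2$. The \emph{optimistic} algorithm mixes copies of the optimistic gradient method~\cite{Pop80}. With a constant step size $h$, $g_t:=hp_t$ and an arbitrary $g_0$, it is
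\begin{equation}\label{eq:optimistic}
y_t=\Pi(z_t+g_{t-1}),\qquad x_t=2\int_0^1y_t\dd\theta,\qquad z_{t+1}=\Pi(z_t+g_t).
\end{equation}

Both algorithms can be run exactly. By Lemma~\ref{lem:nested}(a), the support of $z_{t+1}(\theta)$ grows with $\theta$. So for an agent with $n$ actions, a piecewise linear profile stays piecewise linear and gains fewer than $n$ breakpoints per round.

\begin{theorem}\label{thm:discrete}
Let $p_t=G(x_t)$ for a monotone game $G$, let $z_1$ be any nested profile, and let $t\ge2$.
\begin{enumerate}
\item[(a)] The plain algorithm satisfies
\[
\Gap(x_{t+1})\le\frac{Cm}{h_t}\Big(\frac1t+L^2h_{\lfloor t/2\rfloor}^2\Big).
\]
In particular, $h_t=h/\sqrt t$ gives $\Gap(x_{t+1})\le Cm(h^{-1}+hL^2)/\sqrt t$ for every $h>0$.
\item[(b)] If $hL\le1/8$, the optimistic algorithm satisfies $\Gap(x_t)\le Cm/(ht)$.
\end{enumerate}
\end{theorem}

\subsection{A Friction Inequality}

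For functions of $\theta$, let $\inner{\cdot}{\cdot}$ and $\|\cdot\|$ refer to $L^2((0,1],\mathsf{d}\theta)$, and identify vectors with constant functions. Any two profiles are within distance $\sqrt m$. A step $z'=\Pi(z+g)$ with displacement $v$ satisfies
\begin{equation}\label{eq:proj}
\inner{g-v}{y-z'}\le0\quad\text{for every profile }y,\qquad\text{and in particular}\quad\|v\|^2\le\inner gv.
\end{equation}
Let $x'$ be the output of $z'$. For $y(\theta)=\theta u$ we have $h\inner{G(x')}{u-x'}=2\inner{hG(x')}{y-z'}$. Combining this with~\eqref{eq:proj} gives, for every $h>0$,
\begin{equation}\label{eq:gap}
h\Gap(x')\le2\sqrt m\,\big(\|v\|+|hG(x')-g|\big).
\end{equation}

Our task is therefore to show that displacements become small. Inequality~\eqref{eq:proj} alone shows only that they do not grow much. The idea is to give each component the normal vector $g-v$ of a slightly faster component. This shifts $v$ along the $\theta$-axis and discards its largest values. The error caused by using the wrong normal vector telescopes over time.

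Fix $\delta\in(0,1]$. Define the shift $(Sv)(\theta):=v(\theta-\delta)$ for $\theta>\delta$, and $(Sv)(\theta):=0$ otherwise. Let $P(z):=\|z-Sz\|^2$. If $z$ is nested, then for each agent $z-Sz$ is non-negative with entries summing to $\min(\theta,\delta)$. Hence $0\le P(z)\le m\delta^2$.

\begin{lemma}\label{lem:friction}
Let $z$ be nested, $z'=\Pi(z+g)$ and $v=z'-z$. For every vector $e$ and every profile $y$, the difference $a=y-z'$ satisfies
\[
2\inner{g+e}{a}-\|a\|^2\le\|v+e\|^2-\tfrac\delta4\|v\|^2+2\delta|e|^2+P(z)-P(z')+4m\delta^3.
\]
\end{lemma}

\begin{proof}
Both sides are sums over agents, so we may assume $m=1$. For $\theta\le0$, set $z=z'=v=0$, $\lambda=\max_jg_j$ and $\ell=\lambda\one-g$. Then~\eqref{eq:KKT} still holds, and $\lambda$ is still non-increasing.

Fix $\theta\in(0,1]$ and write $\theta^-:=\theta-\delta$. The entries of $a(\theta)$ sum to zero, and $\ell,y\ge0$. So~\eqref{eq:KKT} gives
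\begin{equation}\label{eq:borrow}
\inner{g-v(\theta^-)}{a(\theta)}=-\inner{\ell(\theta^-)}{y(\theta)-z'(\theta)}\le\inner{\ell(\theta^-)}{z'(\theta)}.
\end{equation}
Let $d:=z(\theta)-z(\theta^-)$ and $d':=z'(\theta)-z'(\theta^-)$. Then $d'-d=v(\theta)-v(\theta^-)$, and by~\eqref{eq:KKT} again,
\begin{align*}
\tfrac12|d'|^2-\tfrac12|d|^2&\le\inner{d'}{d'-d}\\
&=\min(\theta,\delta)\big(\lambda(\theta^-)-\lambda(\theta)\big)-\inner{\ell(\theta)}{z'(\theta^-)}-\inner{\ell(\theta^-)}{z'(\theta)}.
\end{align*}
Thus the right side of~\eqref{eq:borrow} is at most $\frac12|d|^2-\frac12|d'|^2+\delta(\lambda(\theta^-)-\lambda(\theta))$. By Lemma~\ref{lem:nested}(a),
\[
\int_0^1\big(\lambda(\theta^-)-\lambda(\theta)\big)\dd\theta=\int_{1-\delta}^1\big(\max_jg_j-\lambda(\theta)\big)\dd\theta\le\int_{1-\delta}^1|v|\dd\theta.
\]
Let $B:=\int_{1-\delta}^1|v|^2\dd\theta$. Integrating~\eqref{eq:borrow} and using $2\delta|v|\le\frac14|v|^2+4\delta^2$, we obtain
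\begin{equation}\label{eq:first-half}
2\inner{g-Sv}{a}\le P(z)-P(z')+\tfrac14B+4\delta^3.
\end{equation}
Next, since $|v+e|^2\ge\frac12|v|^2-|e|^2$,
\begin{align*}
2\inner{Sv+e}{a}-\|a\|^2\le\|Sv+e\|^2&=\|v+e\|^2+\delta|e|^2-\int_{1-\delta}^1|v+e|^2\dd\theta\\
&\le\|v+e\|^2+2\delta|e|^2-\tfrac12B.
\end{align*}
Add this to~\eqref{eq:first-half}, and note that $B\ge\delta\|v\|^2$ by Lemma~\ref{lem:nested}(b).
\end{proof}

The parameter $\delta$ does not occur in the algorithms, so we are free to tune it to each time scale. The following elementary lemma does this.

\begin{lemma}\label{lem:sequence}
Let $\Phi_0,\Phi_1,\ldots\in[0,2m]$ and $\delta_0\ge0$. Suppose that for every $\delta\in(0,1]$ with $\delta\ge\delta_0$ there are numbers $P_k\in[0,m\delta^2]$ such that
\[
\Phi_{k+1}+P_{k+1}\le(1-\tfrac\delta8)\Phi_k+P_k+4m\delta^3\qquad\text{for all }k\ge0.
\]
Then $\Phi_k\le Cm(\frac1k+\delta_0)^2$ for all $k\ge1$.
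\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:discrete}(a)]
Let $v_r:=z_{r+1}-z_r$. Fix a round $r$, and put $g:=h_rG(x_r)$ and $e:=h_rG(x_{r+1})-g$. Monotonicity gives $\inner{e}{v_r}\le0$, and the Lipschitz property gives $|e|\le2h_rL\|v_r\|$. By~\eqref{eq:proj} and $h_{r+1}\le h_r$, we have $\|v_{r+1}\|^2\le\inner{g+e}{v_{r+1}}$. Lemma~\ref{lem:friction} with $z=z_r$ and $y=z_{r+2}$ therefore yields
\[
\|v_{r+1}\|^2+P(z_{r+1})\le\big(1+12h_r^2L^2-\tfrac\delta4\big)\|v_r\|^2+P(z_r)+4m\delta^3.
\]
Let $s:=\lfloor t/2\rfloor$. Lemma~\ref{lem:sequence} applies to $\Phi_k=\|v_{s+k}\|^2$ with $\delta_0=96h_s^2L^2$, and gives $\|v_t\|\le C\sqrt m\,(\frac1t+h_s^2L^2)$. By~\eqref{eq:gap},
\[
h_t\Gap(x_{t+1})\le2\sqrt m\,(1+2h_tL)\|v_t\|.
\]
This proves the claim if $h_tL\le1$. Otherwise we use $\|v_t\|\le\sqrt m$, which bounds the right side by $6mh_s^2L^2$.
\end{proof}

Part (b) follows the same plan with a different $\Phi$; see Appendix~\ref{app:missing}.

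\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
Run~\eqref{eq:plain} for $k$ rounds with the constant step size $h=t/k$. By Lemma~\ref{lem:nested}(c), the iterates are samples of the output $x^h$ of the continuous mixture under the input $G(x^h(h\lfloor\tau/h\rfloor))$. This input differs from $G(x^h(\tau))$ by $O(h)$. So~\eqref{eq:stability} and Gronwall's inequality give $x^h(t)\to x(t)$ as $k\to\infty$. Theorem~\ref{thm:discrete}(a) gives $\Gap(x^h(t))\le Cm(1/t+hL^2)$, and we pass to the limit.
\end{proof}

\section{Convergence Rates in Graphical Constant-sum Games}\label{sect:graphical}

We return to general weights. An oscillation of amplitude $s$ drives the components with $\theta\lesssim s$ to the boundary. This suggests that the amplitude decreases at a speed of about $W(s)$, and the next theorem confirms it. Define
\[
I(\ep):=\int_\ep^1\frac{\mathsf{d}s}{W(s)},\qquad T(\ep):=\inf\{t\ge0:\ \dist(x(\tau),X^*)\le\ep\text{ for all }\tau\ge t\}.
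\]

\begin{theorem}\label{thm:law}
Consider a mixture with unbounded rates.
\begin{enumerate}
\item[(a)] Suppose $w(\{1\})>0$. For every graphical constant-sum game there are $c,C>0$ such that $T(\ep)\le C\,I(c\ep)$ for every starting point and all small $\ep$.
\item[(b)] In Matching Pennies, for every starting point other than the equilibrium there are $c,C>0$ such that $T(\ep)\ge c\,I(C\ep)$ for all small $\ep$.
\end{enumerate}
\end{theorem}

Part (b) is proved in Appendix~\ref{app:lower}. For part (a), let $\mathcal Y$ be the closed convex set of profiles $y$ with $\bar y\in X^*$, and let $\rho(t):=\min_{y\in\mathcal Y}\|z_t-y\|_\mu$. By~\eqref{eq:energy}, $\rho$ is non-increasing. Any two profiles are within $\|\cdot\|_\mu$-distance $R:=\sqrt{2m}$.

In the next two statements we fix a graphical constant-sum game and any mixture with $w(\{1\})>0$. All constants depend only on the game, an upper bound on $\bar\eta$, and a lower bound on $w(\{1\})$.

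\begin{lemma}\label{lem:compare}
There is a constant $\kappa$ such that $\rho(t)/\kappa\le\dist(x(t),X^*)\le\sqrt{\bar\eta}\,\rho(t)$.
\end{lemma}

\begin{proposition}\label{prop:decrement}
There are constants $M\ge1$ and $c_1\in(0,1/R]$ such that $\rho(t+M+1)\le\rho(t)-W(c_1\rho(t))$ for all $t\ge0$.
\end{proposition}

\begin{proof}
In these games, $\Gap$ is a maximum of finitely many affine functions on $\Delta$. Hoffman's theorem~\cite{Hof52} bounds the distance to a non-empty polyhedron by a constant times the largest violation of its defining inequalities. Hence $\Gap(x)\ge c_0\dist(x,X^*)$ on $\Delta$ for some $c_0>0$.

Write $\rho=\rho(t)$ and $\rho'=\rho(t+M+1)$, where the integer $M\ge1$ is chosen below. We may assume $\rho>0$. We will take $c_1\le1/(2\bar\eta)$, so that $W(c_1\rho)\le\rho/2$. Hence we may also assume $\rho'\ge\rho/2$. Let $y\in\mathcal Y$ be nearest to $z_t$, and put
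\[
\phi:=\inner{p}{\bar y-x}=\inner{G(\bar y)}{\bar y-x}\ge0.
\]
By~\eqref{eq:energy}, $\|z_\tau-y\|_\mu\le\rho$ for $\tau\ge t$, and $\int_t^\infty\phi\dd\tau\le\rho^2/2$. Choose $t_1\in[t,t+1]$ with $\phi(t_1)\le\rho^2/2$, and let $J:=[t_1,t_1+M]$.

\emph{Step 1: the path is short.} By Cauchy--Schwarz and $\theta|\dot x_\theta|^2=\inner{p}{\dot x_\theta}$,
\[
|\dot x|^2/\bar\eta\le\inner{p}{\dot x}=\inner{p-G(\bar y)}{\dot x}-\dot\phi\le L\sqrt{\bar\eta}\,\rho\,|\dot x|-\dot\phi.
\]
So the length $\Lambda:=\int_J|\dot x|\dd\tau$ satisfies $\Lambda^2/(M\bar\eta)\le L\sqrt{\bar\eta}\,\rho\Lambda+\rho^2/2$. Hence $\Lambda\le C_1M\rho$, with $C_1$ independent of $M$.

\emph{Step 2: the regret on $J$ is small.} Let $u\in\Delta$ and $\sigma:=\rho/R\le1$. Apply~\eqref{eq:energy} on $J$ to the profile $(1-\sigma)y(\theta)+\sigma\theta u$, which is within $2\rho$ of $z_{t_1}$. This gives
\[
(1-\sigma)\int_J\phi\dd\tau+\sigma\int_J\inner{p}{u-x}\dd\tau\le2\rho^2,\qquad\text{so}\qquad\int_J\inner{p}{u-x}\dd\tau\le2R\rho.
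\]

\emph{Step 3: the regrets on short subintervals have a large sum.} Fix an integer $N\ge4\kappa C_1$, and split $J$ into $NM$ intervals $J_k$ of length $1/N$. Let $\bar x_k$ be the average of $x$ over $J_k$, and let $u_k$ attain $\Gap(\bar x_k)$. By Lemma~\ref{lem:compare}, $\dist(\bar x_k,X^*)\ge\rho/(2\kappa)-\int_{J_k}|\dot x|\dd\tau$. Since $G$ is linear and $\inner{G(x)}{x}$ is constant,
\[
\sum_k\int_{J_k}\inner{p}{u_k-x}\dd\tau=\frac1N\sum_k\Gap(\bar x_k)\ge c_0\Big(\frac{M\rho}{2\kappa}-\frac\Lambda N\Big)\ge\frac{c_0M\rho}{4\kappa}.
\]
Choose $M$ so that the right side is at least $(2R+2)\rho$.

\emph{Step 4: fast components dissipate the difference.} Apply Lemma~\ref{lem:dissipate} on each $J_k$ with $u=u_k$ and $u'=y_\theta$. By Steps 2 and 3,
\[
D_\theta(J,y_\theta)\ge\sum_k\int_{J_k}\inner{p}{u_k-x}\dd\tau-\int_J\inner{p}{y_\theta-x}\dd\tau-2m\theta NM\ge2\rho-2m\theta NM.
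\]
Let $c_1:=\min\{1/(2mNM),\,1/(2\bar\eta)\}$. Then $D_\theta(J,y_\theta)\ge\rho$ for all $\theta\le c_1\rho$. By~\eqref{eq:energy},
\[
\rho\,W(c_1\rho)\le\tfrac12(\rho^2-\rho'^2)\le\rho(\rho-\rho').\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:law}(a)]
Let $\rho_k:=\rho(k(M+1))$. Since $W$ is non-decreasing, Proposition~\ref{prop:decrement} gives $\int_{\rho_{k+1}}^{\rho_k}\mathsf{d}s/W(c_1s)\ge1$ whenever $\rho_k>0$. So if $\rho_k>\ep/\sqrt{\bar\eta}$, then $k\le I(c_1\ep/\sqrt{\bar\eta})/c_1$. The claim follows from Lemma~\ref{lem:compare}, because $\rho$ is non-increasing.
\end{proof}

\begin{corollary}\label{cor:rates}
\leavevmode
\begin{enumerate}
\item[(a)] Let $0<\gamma<\frac12$. Give learning rate $2^k$ a weight proportional to $2^{-k}(k+1)^{1-1/\gamma}$, for $k=0,1,2,\ldots$. In every graphical constant-sum game, $\dist(x(t),X^*)=O(\exp(-ct^\gamma))$ for some $c>0$.
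\item[(b)] No mixture achieves this with $\gamma=\frac12$ in Matching Pennies.
\item[(c)] In every graphical constant-sum game, a finite convex combination of $O(\log\frac1\ep)$ GD dynamics with $\bar\eta\le\frac32$ has $T(\ep)=O(\log^2\frac1\ep)$.
\end{enumerate}
\end{corollary}

\section{Conclusion}

Convex combination preserves passivity and losslessness, but it need not preserve cycling. Each GD dynamic is lossless for small oscillations, and a mixture with unbounded rates has no such regime. The resulting friction suffices for convergence in all monotone games, and its strength can be read off from the weights.

The approach has limits. In a fixed two-agent zero-sum game, the optimistic gradient method converges exponentially~\cite{WLZL21}, and Corollary~\ref{cor:rates}(b) shows that mixtures of GD dynamics cannot match this in general. The memory of the linear mixture can grow linearly with the number of rounds, and we do not know whether geometrically spaced rates come close to the uniform bound of Theorem~\ref{thm:uniform}. Finally, the rate proofs use nestedness, which we established for simplices. Extending them to other convex sets remains open.

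\appendix
\section*{\LARGE Appendix}

\section{Missing Proofs}\label{app:missing}

\begin{proof}[Proof of Lemma~\ref{lem:nested}]
(a) Let $\theta<\theta'$. The vector $z(\theta')-z(\theta)$ is non-negative with entries summing to $\theta'-\theta$, so
\[
\sum_j\big(z_j(\theta')+g_j-\lambda(\theta)\big)_+\le\theta+(\theta'-\theta)=\theta'.
\]
The left side is strictly decreasing in the threshold wherever it is positive. Hence $\lambda(\theta')\le\lambda(\theta)$, and so $z'(\theta')\ge z'(\theta)$. In the same way, $\sum_j(z_j(\theta)+g_j-\max_kg_k)_+\le\theta$ gives $\lambda(\theta)\le\max_kg_k$. Finally, $g_j-\lambda(\theta)\le v_j(\theta)$ for all $j$ by~\eqref{eq:KKT}.

(b) We have $v_j=\max(g_j-\lambda,-z_j)$. Put $c:=\lambda(\theta)-\lambda(\theta')\ge0$. Then $v_j(\theta')\le v_j(\theta)+c$ for all $j$, with equality when $v_j(\theta)>0$. Since the entries of $v(\theta)$ sum to zero,
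\[
\inner{v(\theta')-v(\theta)}{v(\theta)}=\sum_j\big(v_j(\theta')-v_j(\theta)-c\big)v_j(\theta)\ge0.
\]
By Cauchy--Schwarz, $|v(\theta')|\ge|v(\theta)|$.

(c) Fix $\theta$ and omit it from $z$. The threshold for projecting $z+sg$ onto $\theta\Delta^n$ is
\[
\lambda_s=\max_{A\neq\emptyset}\frac1{|A|}\Big(\sum_{j\in A}(z_j+sg_j)-\theta\Big).
\]
It is convex and piecewise linear in $s$, and $\lambda_0=0$. So $f_j(s):=z_j+sg_j-\lambda_s$ is concave with $f_j(0)\ge0$. Consequently $\dot f_j(s)\le0$ at every point of differentiability $s>0$ with $f_j(s)\le0$. For all but finitely many $s$, the $j$-th entry of $g-\frac{\mathsf d}{\mathsf ds}f(s)_+$ therefore equals $\dot\lambda_s$ if $f_j(s)>0$, and is at most $\dot\lambda_s$ otherwise. This is~\eqref{eq:GD} for $x_\theta=f_+/\theta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sequence}]
For an admissible $\delta$, the sum $\Psi_k:=\Phi_k+P_k$ satisfies $\Psi_{k+1}\le(1-\frac\delta8)\Psi_k+\frac\delta8\cdot33m\delta^2$. Hence
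\[
\Phi_k\le\exp(-\delta(k-j)/8)\,\Phi_j+34m\delta^2\qquad\text{for }j\le k.
\]
For $k\ge1$ let $d_k:=64(\frac1k+\delta_0)$. We show by induction that $\Phi_k\le68md_k^2$. This is trivial if $d_k>1$. Otherwise $k\ge64$, and we take $\delta=d_k$ and $j=\lceil k/2\rceil$. Then $k-j\ge k/3$, so the exponential is at most $\exp(-8/3)<\frac18$. Since $d_j\le2d_k$, we get $\Phi_k\le\frac18\cdot68m\cdot4d_k^2+34md_k^2=68md_k^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:discrete}(b)]
Let $F(z):=hG(2\int_0^1z\dd\theta)$, so that $g_t=F(y_t)$ for $t\ge1$. For all profiles $z,\tilde z$,
\[
\inner{F(z)-F(\tilde z)}{z-\tilde z}\le0,\qquad|F(z)-F(\tilde z)|\le\tfrac14\|z-\tilde z\|.
\]
For $t\ge1$ define
\[
v_t:=z_{t+1}-z_t,\qquad e_t:=F(z_{t+1})-g_t,\qquad\Phi_t:=\|v_t+e_t\|^2+7|e_t|^2.
\]
Since $\|v_t\|\le\sqrt m$ and $|e_t|\le\sqrt m/4$, we have $\Phi_t\le2m$.

Fix $t\ge2$. Write $g=g_{t-1}$, $e=e_{t-1}$, $a=y_t-z_t$ and $b=z_{t+1}-y_t$. Then $v_t=a+b$ and $F(z_t)=g+e$. Applying~\eqref{eq:proj} to the two projections of round $t$ gives $\|v_t\|^2\le\inner{g_t}{v_t}$ and $\inner gb\le\inner ab$. Together with monotonicity,
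\[
\inner{v_t+e_t}{v_t}\le\inner{F(z_{t+1})}{v_t}\le\inner{g+e}{a+b}\le\inner{g+e}{a}+\inner ab+\inner eb.
\]
Multiply by two, and use
\begin{align*}
2\inner{v_t+e_t}{v_t}&=\|v_t+e_t\|^2+\|v_t\|^2-|e_t|^2,\\
2\inner ab&=\|v_t\|^2-\|a\|^2-\|b\|^2,\\
2\inner eb&\le2|e|^2+\tfrac12\|b\|^2.
\end{align*}
As $\frac12\|b\|^2\ge8|e_t|^2$, the result is $\Phi_t\le2\inner{g+e}{a}-\|a\|^2+2|e|^2$. Now apply Lemma~\ref{lem:friction} to the step $z_t=\Pi(z_{t-1}+g)$ with $y=y_t$:
\[
\Phi_t+P(z_t)\le\Phi_{t-1}-\tfrac\delta4\|v_{t-1}\|^2-3|e|^2+P(z_{t-1})+4m\delta^3.
\]
Since $\Phi_{t-1}\le2\|v_{t-1}\|^2+9|e|^2$, the two subtracted terms total at least $\frac\delta8\Phi_{t-1}$. Lemma~\ref{lem:sequence} with $\delta_0=0$, together with $\Phi_1\le2m$, gives $\Phi_{t-1}\le Cm/t^2$ for all $t\ge2$.

Projections are non-expansive, so $\|a\|=\|\Pi(z_t+g)-\Pi(z_{t-1}+g)\|\le\|v_{t-1}\|$. Applying~\eqref{eq:gap} to $y_t=\Pi(z_t+g)$, we conclude that
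\[
h\Gap(x_t)\le2\sqrt m\,\big(\tfrac54\|a\|+|e|\big)\le C\sqrt{m\,\Phi_{t-1}}\le Cm/t.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:compare}]
The upper bound is Cauchy--Schwarz, since $\mu$ has mass $\bar\eta$. For the lower bound, write $z=z_t$ and $x=x(t)$, and let $x^*$ be the equilibrium nearest to $x$. We build a profile $y$ with $\bar y=x^*$ one agent at a time, omitting the agent's index.

If $x=x^*$, take $y=z$. Otherwise let $f_j:=(x_j-x_j^*)_+/x_j\in[0,1]$, with $0/0:=0$, and let $\pi$ be the probability vector proportional to $(x^*-x)_+$. Set
\[
\psi(\theta):=\sum_jf_jz_j(\theta),\qquad y_j(\theta):=(1-f_j)z_j(\theta)+\pi_j\psi(\theta).
\]
Then $y$ is a profile, $\int\psi\dd\mu=\frac12\sum_j|x_j-x_j^*|$, and $\bar y=x^*$. Because $z$ is nested,
\[
|z(\theta)-y(\theta)|\le2\psi(\theta)\le2\psi(1)\le\frac{2\int\psi\dd\mu}{w(\{1\})}\le\frac{\sqrt n\,|x-x^*|}{w(\{1\})}.
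\]
Squaring, integrating and summing over the agents gives the claim with $\kappa=\sqrt{\bar\eta\max_in_i}\,/\,w(\{1\})$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rates}]
(a) The mean learning rate is finite because $1/\gamma>2$. The interval $[2^{-k},2^{-k+1}]$ contributes $O((k+1)^{1/\gamma-1})$ to $I$. So $I(\ep)=O(\log^{1/\gamma}\frac1\ep)$, and Theorem~\ref{thm:law}(a) applies.

(b) By Theorem~\ref{thm:dichotomy} we may assume unbounded rates. By Fubini's theorem, $\int_0^1W(s)s^{-2}\dd s\le\bar\eta$. By Cauchy--Schwarz, for $\ep<s_0\le1$,
\[
\log^2(s_0/\ep)\le I(\ep)\int_0^{s_0}W(s)s^{-2}\dd s.
\]
The last integral tends to zero with $s_0$. Hence $I(\ep)/\log^2\frac1\ep\to\infty$, and by Theorem~\ref{thm:law}(b) also $T(\ep)/\log^2\frac1\ep\to\infty$.

(c) Give learning rate $2^k$ the weight $2^{-k}/(2K)$ for $k=1,\ldots,K$, and give the remaining weight to rate $1$. Then $\bar\eta\le\frac32$ and $w(\{1\})\ge\frac12$, so $M$ and $c_1$ do not depend on $K$. Also, $W(s)\ge s/(4K)$ on $[2^{-K},1]$. By Proposition~\ref{prop:decrement}, $\rho$ shrinks by a factor $1-c_1/(4K)$ in each time window of length $M+1$, until $\rho<2^{-K}/c_1$. This takes time $O(K^2)$. Choose $K=\log_2\frac1\ep+O(1)$.
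\end{proof}

\section{The Lower Bound in Matching Pennies}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:law}(b)]
Let $r:=\sqrt{\alpha^2+\beta^2}=\sqrt2\dist(x,X^*)$. By~\eqref{eq:MP}, $\dot\alpha=\eta_1\beta$ and $\dot\beta=-\eta_2\alpha$. Here $\eta_i(t)\le\bar\eta$ is the $\mu$-mass of the components of agent $i$ that are not being pushed against an endpoint. Thus $|\dot r|\le\bar\eta r$, and $r$ never vanishes.

By Theorem~\ref{thm:dichotomy}, after shifting time we may assume that $r\le\frac12$ for all $t\ge0$. Then each endpoint carries $w$-mass at most $\frac34$, so $\eta_1,\eta_2\ge\frac14$. The point $(\alpha,\beta)$ turns around the origin with angular speed $(\eta_2\alpha^2+\eta_1\beta^2)/r^2\ge\frac14$. It therefore completes a turn in every time interval of length $27$.

Let $\underline r(t):=\min_{[0,t]}r$. We claim that for $t\ge27$,
\begin{equation}\label{eq:slow-decay}
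\underline r(t+1)\ge\underline r(t)-\sqrt2\,(2+\bar\eta)\,W(\sigma),\qquad\text{where }\sigma:=28\exp(28\bar\eta)\,\underline r(t).
\end{equation}
We may assume that $r$ drops below $\underline r(t)$ during $[t,t+1]$. Then $r\le\sigma/28$ on $J:=[t-27,t+1]$. Call a component \emph{slow} if $\theta>\sigma$. A slow component travels a distance less than one during $J$, so it cannot visit both endpoints.

\emph{Step 1: if a slow component is at an endpoint at a time $s\in[t,t+1]$, then $r(s)\ge\underline r(t)$.} By symmetry, suppose $\alpha_\theta(s)=1$. This component avoids $-1$, so $\theta\dot\alpha_\theta\le\beta$ almost everywhere on $J$. Hence
\[
\int_{s'}^s\beta\dd\tau\ge\theta\,(1-\alpha_\theta(s'))\ge0\qquad\text{for all }s'\in[t-27,s].
\]
Choose $s_1\in[t-27,t]$ with $\alpha(s_1)=r(s_1)$. For an arbitrary component $\theta'$, let $s'$ be the last time in $[s_1,s]$ at which $\alpha_{\theta'}=1$, or $s'=s_1$ if there is none. On $(s',s]$ we have $\theta'\dot\alpha_{\theta'}\ge\beta$ almost everywhere. So $\alpha_{\theta'}(s)\ge\alpha_{\theta'}(s')\ge\alpha_{\theta'}(s_1)$. Averaging over $\theta'$ gives $r(s)\ge\alpha(s)\ge\alpha(s_1)\ge\underline r(t)$.

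\emph{Step 2: at other times the slow components nearly rotate.} Take $s\in[t,t+1]$ with $r(s)<\underline r(t)$. Let $s_0$ be the last time in $[t,s]$ with $r(s_0)\ge\underline r(t)$. By Step 1, no slow component is at an endpoint during $(s_0,s]$. The vector $\xi:=\int_{\theta>\sigma}(\alpha_\theta,\beta_\theta)\dd w$ is always within $\sqrt2\,W(\sigma)$ of $(\alpha,\beta)$. On $(s_0,s]$ it satisfies
\[
\dot\xi=\mu(\{\theta>\sigma\})\cdot(\beta,-\alpha).
\]
The right side is a vector orthogonal to $\xi$ plus an error of norm at most $\sqrt2\,\bar\eta W(\sigma)$. Hence $|\xi(s)|\ge|\xi(s_0)|-\sqrt2\,\bar\eta W(\sigma)$, which proves~\eqref{eq:slow-decay}.

\emph{Step 3: summation.} We also have $\underline r(t+1)\ge\exp(-\bar\eta)\,\underline r(t)$. With $C':=28\exp(29\bar\eta)$, inequality~\eqref{eq:slow-decay} therefore gives
\[
\int_{\underline r(t+1)}^{\underline r(t)}\frac{\mathsf ds}{W(C's)}\le\sqrt2\,(2+\bar\eta).
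\]
Sum this over the integers $t$ with $27\le t\le T(\ep)$. For small $\ep$ we obtain
\[
\frac{I(\sqrt2\,C'\ep)}{C'}\le\sqrt2\,(2+\bar\eta)\,T(\ep)+O(1).
\]
Since $W(s)\le\bar\eta s$, the left side tends to infinity as $\ep\to0$. So the $O(1)$ term can be absorbed, and the claim follows.
\end{proof}

\end{document}
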